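\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Diag}{Diag}

\title{Core-periphery detection in hypergraphs for all exponents:\\ the exact approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A core score for the nodes of a hypergraph can be obtained by maximizing a weighted sum of $q$-norms, one for each hyperedge, over the unit sphere of the $p$-norm. Tudisco and Higham gave a nonlinear power method that solves this problem globally when $p>q>1$. We remove the assumption $p>q$. Their method also converges at $p=q$, with an error bound that is uniform over $p\ge q$. For $1<p<q$ we identify a constant $c(p,q)$, defined by an extremal problem for Poisson random variables and lying between $e^{-1/e}$ and $1$, which is exactly the fraction of the optimum that can be guaranteed in polynomial time. A multiplicative iteration, started from any positive point and followed by deterministic rounding, attains the ratio $c(p,q)-\eps$; from the uniform start it takes nearly linear time. Attaining $c(p,q)+\eps$ is NP-hard. We prove that $c(p,q)<1$ throughout this range and find its asymptotic behaviour at both ends.
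\end{abstract}

\section{Introduction}
Many networks contain a group of nodes that takes part in most interactions, while the other nodes interact mainly through that group. Since the work of Borgatti and Everett \cite{BE}, such a core has often been sought by optimizing a quality function over node scores. For hypergraphs, Tudisco and Higham \cite{TH}, building on their graph method \cite{THgraph}, reward each hyperedge with the $q$-norm of the scores of its nodes and normalize the score vector in the $p$-norm. Their main theorem \cite[Thm.~4.1]{TH} states that for $p>q>1$ there is a unique positive maximizer, and that a nonlinear power method converges to it with rate $(q-1)/(p-1)$. Later work has developed dual formulations \cite{TZ}, generative models \cite{PK}, and versions for multiplex and multilayer networks \cite{BST,BT}.

The two exponents play different roles. A large $q$ says that one core node is enough to explain a hyperedge, while a small $p$ favours scores concentrated on few nodes. The assumption $p>q$ does not let us ask for both. With the value $q=10$ used in \cite{TH}, it excludes even the Euclidean normalization.

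A similar restriction is familiar for $p\to q$ norms of nonnegative matrices. The recent fast algorithms of Objois and Vladu \cite{OV} and of Pirazzini and Spielman \cite{PS} require $p\ge q$, where a change of variables makes the problem convex. Gautier, Hein and Tudisco \cite{GHT} go beyond this range under a condition on the Birkhoff contraction ratio of the matrix. For the hypergraph problem with $p<q$, the closest result we know concerns the limit $q=\infty$. The problem is then equivalent to a generalized-mean set cover problem, for which Cardinal and Dumeunier \cite{CD} proved that the greedy algorithm has the best possible ratio unless $\mathrm P=\mathrm{NP}$. In our normalization that ratio is $(p^*)^{-1/p^*}$, with $p^*=p/(p-1)$. We know of no earlier sharp result for finite $q>p$.

Here we settle every pair $p,q\in(1,\infty)$. When $p<q$ we optimize over the parameters of a random score vector, built from Poisson variables on a range of scales. The expected objective is concave in these parameters. The idea of directly optimizing the expected outcome of a Poisson rounding is due to Dughmi, Roughgarden and Yan \cite{DRY}. Poisson constants also govern problems with concave rewards and $0$--$1$ variables; see Makarychev and Sviridenko \cite{MS} and Barman, Fawzi and Ferm\'e \cite{BFF}. Those constants are worst cases over a scalar parameter. In our problem the algorithm chooses the sizes of the scores, and the threshold is a best case over all intensity measures.

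We set up the problem in \S\ref{sec:mot}, and introduce and estimate $c(p,q)$ in \S\ref{sec:model}. The algorithm and the main theorem appear in \S\ref{sec:opt}. Ordinary graphs are treated in \S\ref{sec:graph}, and \S\ref{sec:conc} concludes. The main theorem is proved in Appendix~\ref{app}. Our contributions are
\begin{itemize}
\item a deterministic, nearly linear time method with ratio $c(p,q)-\eps$ for all $1<p<q$, and a matching NP-hardness result (Theorem~\ref{thm:main}(ii),(iii)),
\item explicit bounds and sharp asymptotics for $c(p,q)$ (Theorem~\ref{thm:c}),
\item an extension of the convergence theorem of \cite{TH} to $p=q$, with a bound that does not degenerate as $p\downarrow q$ (Theorem~\ref{thm:main}(i)),
\item hardness of approximation for every $1<p<q$ already on graphs (Proposition~\ref{prop:graph}).
\end{itemize}

\section{Motivation}\label{sec:mot}
Let $H=(V,E)$ have $n$ nodes and nonempty hyperedges with weights $\xi(e)>0$. We assume that no node is isolated. Write $B$ for the node-by-hyperedge incidence matrix, $\Xi=\Diag(\xi)$, and $|H|=\sum_e|e|$. Powers and exponentials of vectors and matrices are entrywise, $\circ$ is the entrywise product, and $p^*,q^*$ are the H\"older conjugates of $p,q\in(1,\infty)$. The problem of \cite{TH} is
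\begin{equation}\label{eq:opt}
f^\star=\max\{f(x):x\succeq0,\ \|x\|_p=1\},\qquad f(x)=\sum_{e\in E}\xi(e)\,\|x|_e\|_q ,
\end{equation}
where $x|_e=(x_i)_{i\in e}$, and the iteration proposed there is
\begin{equation}\label{eq:nsm}
x\gets\Big(\frac{F(x)}{\|F(x)\|_{p^*}}\Big)^{\frac1{p-1}},\qquad
F(x)=\nabla f(x)=\Diag(x)^{q-1}B\,\Xi\,(B^\top x^q)^{\frac1q-1}.
\end{equation}

Two examples show what changes when $p<q$. If $H$ is a single hyperedge, the maximizers are exactly the coordinate vectors, so uniqueness and positivity are lost. Next, take a star with $k$ leaves and unit weights. Give all leaves the same score, and let $r$ be the ratio of the score of the centre to that of a leaf. Then \eqref{eq:nsm} reads $r\gets(kr^{q-1})^{1/(p-1)}$, so $r\to0$ if initially $r<k^{-1/(q-p)}$. The limit puts the centre in the periphery and has value $k^{1-1/p}$, whereas $f^\star\ge k$. Thus \eqref{eq:nsm} can lose an unbounded factor from a positive starting vector.

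\section{Poisson random model for core scores}\label{sec:model}
Let $1<p<q$. Consider a random score assembled from pieces of finitely many sizes $t_l>0$, where the numbers $N_l$ of pieces are independent Poisson variables with means $y_l>0$. The pieces combine in the $q$-norm and are paid for in the $p$-norm. Define
\begin{equation}\label{eq:c}
c(p,q)=\sup\ \frac{\EE\big[(\sum_lN_lt_l^q)^{1/q}\big]}{(\sum_ly_lt_l^p)^{1/p}},
\end{equation}
the supremum being over all finite nonempty families $(t_l,y_l)$.

Put $\chi(u)=1-e^{-u^q}$ and $\gamma=\Gamma(1-1/q)\ge1$. We use throughout the formula for the mean of a Fr\'echet distribution,
\begin{equation}\label{eq:frechet}
r=\frac1\gamma\int_0^\infty\chi(r/s)\,ds\qquad(r\ge0).
\end{equation}
A Poisson variable $N$ of mean $y$ satisfies
\begin{equation}\label{eq:laplace}
\EE\, e^{-Nu^q}=e^{-y\chi(u)} .
\end{equation}
Hence, for $\nu=\sum_ly_l\delta_{t_l}$, the numerator in \eqref{eq:c} equals
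\begin{equation}\label{eq:G}
G(\nu)=\frac1\gamma\int_0^\infty\big(1-e^{-\psi(s)}\big)\,ds,\qquad \psi(s)=\int\chi(t/s)\,d\nu(t).
\end{equation}

\begin{theorem}\label{thm:c}
For $1<p<q<\infty$ we have $e^{-1/e}\le c(p,q)<1$ and
\begin{equation}\label{eq:bounds}
\frac{\Gamma(1+p/q)^{1/p^*}}{\Gamma(1+(p-1)/q)}\ \le\ (p^*)^{1/p^*}c(p,q)\ \le\ \frac{\Gamma(1-p/q)^{1/p}}{\Gamma(1-1/q)} .
\end{equation}
Moreover, with $\Delta=1/p-1/q$,
\begin{align}
c(p,q)&=(p^*)^{-1/p^*}\Big(1+\frac{\pi^2(p-1)}{12q^2}+O(q^{-3})\Big)&&\text{as $q\to\infty$ with $p$ fixed},\label{eq:as1}\\
c(p,q)&=1-\Delta\ln(1/\Delta)+O(\Delta)&&\text{as $p\uparrow q$ with $q$ fixed}.\label{eq:as2}
\end{align}
\end{theorem}

For example, \eqref{eq:bounds} gives $0.712<c(2,10)<0.714$.

\begin{proof}
Write $c=c(p,q)$. The inequality $G(\nu)\le c\,(\int t^pd\nu)^{1/p}$ holds for every measure on $(0,\infty)$ with finite $p$th moment. To see this, restrict $\nu$ to $[2^{-j},2^j]$, round down to multiples of $2^{-j}$, and use monotone convergence. For $\theta>0$ take $d\nu=\theta q e^{-t^q}dt/t$. Its $p$th moment is $\theta\,\Gamma(p/q)$, and Frullani's integral gives $\psi(s)=\theta\ln(1+s^{-q})$. Thus $1-e^{-\psi(s)}=\EE\chi(W^{1/q}/s)$ for a Gamma variable $W$ of shape $\theta$. It follows that $G(\nu)=\EE W^{1/q}$ and
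\begin{equation}\label{eq:gamma}
c\ge\frac{\Gamma(\theta+1/q)}{\Gamma(\theta)\,(\theta\,\Gamma(p/q))^{1/p}} .
\end{equation}
The choice $\theta=(p-1)/q$ gives the first inequality in \eqref{eq:bounds}. Its left side is at least $1$ by log-convexity of $\Gamma$, so $c\ge(p^*)^{-1/p^*}\ge e^{-1/e}$.

For upper bounds we use the tangent inequality
\begin{equation}\label{eq:tangent}
1-e^{-\psi}\le1-u+u\ln u+u\psi\qquad(0<u\le1).
\end{equation}
Dilating $\nu$ does not change the ratio in \eqref{eq:c}, so we may prescribe its $p$th moment. First let this moment be $1$. Formula \eqref{eq:frechet}, with exponent $q/p$ in place of $q$, gives $\int_0^\infty ps^{p-1}\psi(s)\,ds=\Gamma(1-p/q)$. Taking $u=\min\{1,(s/r)^{p-1}\}$ in \eqref{eq:tangent} and integrating yields
\[
\gamma\,G(\nu)\le r/(p^*)^2+r^{1-p}\,\Gamma(1-p/q)/p .
\]
For $r^p=p^*\Gamma(1-p/q)$ the right side is $r/p^*$, which completes \eqref{eq:bounds}. Inserting $\ln\Gamma(1+t)=\Gamma'(1)t+\pi^2t^2/12+O(t^3)$ on both sides of \eqref{eq:bounds} gives \eqref{eq:as1}.

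Now let the $p$th moment be $r^p$ and take $u=e^{-s^{-q}}$. By \eqref{eq:frechet} and its derivative at $1$,
\[
\frac1\gamma\int_0^\infty(1-u+u\ln u)\,ds=\frac1{q^*},\qquad
\frac1\gamma\int_0^\infty u\,\chi(t/s)\,ds=(1+t^q)^{1/q}-1 .
\]
Therefore $c\le(1/q^*+\kappa r^p)/r$, where $\kappa=\max_{t>0}t^{-p}((1+t^q)^{1/q}-1)$. The maximum exists because this function tends to zero at both ends. Minimizing over $r$ gives
\begin{equation}\label{eq:kappa}
c\le(p^*/q^*)^{1/p^*}(p\kappa)^{1/p}.
\end{equation}
For $t>0$ and $b=\min\{t,1\}$ we have
\[
(1+t^q)^{1/q}-1<b^{p-1}t-b^p/q^*\le(q^*/p^*)^{p-1}t^p/p .
\]
Indeed, the middle term is $t^p/q$ for $t\le1$ and $t-1+1/q$ for $t\ge1$, so the first inequality follows from $(1+w)^{1/q}<1+w/q$ with $w=t^q$ or $w=t^{-q}$. The second is Young's inequality. Hence $p\kappa<(q^*/p^*)^{p-1}$, and \eqref{eq:kappa} gives $c<1$.

Finally, let $p\uparrow q$. With $\theta=1/\Delta$, \eqref{eq:gamma} and Stirling's formula give $\ln c\ge\Delta\ln\Delta-O(\Delta)$. Put $d=1-p/q=p\Delta$, and assume $2q^*d\le1$. From $\sinh(y/q)\le\sinh(y)/q$ with $e^{2y}=1+w$, followed by Bernoulli's inequality $(1+w)^{1/(2q^*d)}\ge w/(2q^*d)$, we get
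\[
q\big((1+w)^{1/q}-1\big)\le w(1+w)^{-1/(2q^*)}\le(2q^*d)^d\,w^{p/q}.
\]
So $q\kappa\le(2q^*d)^d$, and \eqref{eq:kappa} gives $\ln c\le\Delta\ln\Delta+O(\Delta)$. This proves \eqref{eq:as2}.
\end{proof}

\section{Core-periphery detection via a concave cost function}\label{sec:opt}
We now give each node its own Poisson score. Let $1<p<q$ and $0<\eps\le1/5$. The allowed sizes form the grid
\[
A=\{a_{\min}(1-\eps)^{-j}:j=0,1,\dots\}\cap(0,a_{\max}],\qquad
a_{\min}=n^{-1/p}\eps^{\frac q{q-p}},\quad a_{\max}=(p^*/\eps)^{\frac1{p-1}},
\]
which has $L=O(\eps^{-1}\log(n/\eps))$ points. Constants in running time estimates depend only on $p$ and $q$. For $a,b\in A$ put
\[
K_{ab}=a^{-p}\chi(a/b),\qquad\omega_b=\eps b/\gamma,\qquad\Omega=\Diag(\omega).
\]
Using the same grid for a quadrature of \eqref{eq:frechet}, we replace $f$ by
\[
\tilde f(x)=\sum_{e\in E}\xi(e)\sum_{b\in A}\omega_b\,\chi(\|x|_e\|_q/b).
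\]
Let $\mathcal Z$ be the set of nonnegative $n\times L$ matrices with entries summing to $1$. Given $Z\in\mathcal Z$, take independent Poisson variables $N_{ia}$ with means $Z_{ia}a^{-p}$, and set
\begin{equation}\label{eq:X}
X_i=\Big(\sum_{a}N_{ia}a^q\Big)^{1/q},\qquad C=\sum_{i,a}N_{ia}a^p .
\end{equation}
Then $\EE C=1$. Also $\|X\|_p^p\le C$, because $p<q$ and the $N_{ia}$ are integers. By \eqref{eq:laplace},
\begin{equation}\label{eq:Phi}
\Phi(Z):=\EE\tilde f(X)=\sum_{e,b}\xi(e)\,\omega_b\big(1-e^{-(B^\top ZK)_{eb}}\big).
\end{equation}
This formula defines a concave nondecreasing function of $Z\succeq0$, positive on $\mathcal Z$. We maximize it with the \emph{lifted iteration}
\begin{itemize}
\item $Y\gets B\,\Xi\,e^{-B^\top ZK}\,\Omega K^\top$
\item $Z\gets(\Phi(Z)Z+\eps^2Z\circ Y)\big/(\Phi(Z)+\eps^2\langle Z,Y\rangle)$.
\end{itemize}
Here $Y=\nabla\Phi(Z)$. As in \eqref{eq:nsm}, the hypergraph enters only through products with $B^\top$ and $B\,\Xi$.

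To \emph{round} $Z$ we use the method of conditional expectations, applied to
\[
\Psi=\tilde f(X)-\Phi(Z)\,(C/p+1/p^*).
\]
Visit the pairs $(i,a)$ in any order. Fix $N_{ia}$ at $\lfloor Z_{ia}a^{-p}\rfloor$ or $\lceil Z_{ia}a^{-p}\rceil$, whichever gives the larger expectation of $\Psi$ conditional on the values fixed so far. At the end, return $x=X/\|X\|_p$.

Our main result follows; its proof is in Appendix~\ref{app}. Operation counts treat arithmetic, comparisons, floors and elementary functions as unit cost.

\begin{theorem}\label{thm:main}
Let $p,q\in(1,\infty)$.
\begin{enumerate}
\item[(i)] Suppose $p\ge q$ and put $\rho=(q-1)/(p-1)$. From any $x^{(0)}\succ0$ with $\|x^{(0)}\|_p=1$, the iterates $x^{(k)}$ of \eqref{eq:nsm} converge to a maximizer $x^\star$ of \eqref{eq:opt}, and
\begin{equation}\label{eq:rate}
\ln\frac{f^\star}{f(x^{(k)})}\le\frac{\ln(1/\min_ix_i^{(0)})}{q^*\sum_{j=0}^{k-1}\rho^{-j}}\le\frac{\ln(1/\min_ix_i^{(0)})}{q^*k}\qquad(k\ge1).
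\end{equation}
If $p>q$, the maximizer is unique and positive, and $\|x^{(k)}-x^\star\|=O(\rho^k)$.
\item[(ii)] Suppose $p<q$ and $0<\eps\le1/5$. From any positive $Z^{(0)}\in\mathcal Z$, perform $T=\lceil\eps^{-3}\ln(1/\min_{i,a}Z^{(0)}_{ia})\rceil$ steps of the lifted iteration, and round the one among $Z^{(0)},\dots,Z^{(T)}$ with largest $\Phi$. The result $x$ is feasible for \eqref{eq:opt} and
\[
f(x)\ge\big(c(p,q)-8\eps\big)f^\star .
\]
From the uniform start, the total cost is $O(|H|\,\eps^{-5}\log^3(n/\eps))$ operations.
\item[(iii)] Suppose $p<q$. For every fixed $\eps>0$, it is NP-hard to approximate $f^\star$ within the ratio $c(p,q)+\eps$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix rational $p,q>1$ and assume $\mathrm P\ne\mathrm{NP}$. The supremum of the ratios guaranteed for \eqref{eq:opt} by deterministic polynomial-time algorithms is $1$ if $p\ge q$, and $c(p,q)<1$ if $p<q$.
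\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:c} and~\ref{thm:main}. Finite precision is dealt with in \S\ref{app:bits}.
\end{proof}

Part (i) contains the theorem of \cite{TH}, and adds the case $p=q$ and the bound \eqref{eq:rate}. In particular, from the uniform start $\lceil\eps^{-1}\ln n\rceil$ steps give relative accuracy $\eps$ for all $p\ge q$ and all weights. We prove this part by a relative entropy argument of the kind used by Arimoto \cite{Ari} and Cover \cite{Cov}. We do not use the Thompson-metric estimate in the appendix of the arXiv version of \cite{TH}: its derivation takes the Jacobian of $F$ to be entrywise nonnegative, whereas the off-diagonal entries are nonpositive.

Parts (ii) and (iii) are the main novelty. The lifted iteration also computes the threshold itself. For one node in one hyperedge of weight $1$, we have $f^\star=1$ and $\Phi(Z)\le\EE X_1\le c(p,q)$. By Lemmas~\ref{lem:value} and~\ref{lem:iter}, the best value of $\Phi$ found is within $8\eps$ of $c(p,q)$.

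\section{Comparison with the graph setting}\label{sec:graph}
The instances behind Theorem~\ref{thm:main}(iii) have large hyperedges. One might hope that the graph problem of \cite{THgraph} can still be solved to arbitrary accuracy when $p$ is slightly below $q$. This is not so.

\begin{proposition}\label{prop:graph}
For every $1<p<q<\infty$ there is $\eta>0$ such that approximating $f^\star$ within the ratio $1-\eta$ is NP-hard on weighted graphs of maximum degree four.
\end{proposition}
\begin{proof}
There is $\zeta>0$ such that it is NP-hard to estimate, within $\zeta k$, the maximum cut of a graph with $k$ vertices and maximum degree three \cite{BK}. Given such a graph, with $m$ edges, create nodes $v,\bar v$ for each vertex $v$ and join them with weight $1$. For each edge $uv$ add the edges $\{u,v\}$ and $\{\bar u,\bar v\}$ with weight $\delta$. By homogeneity, $J(x)=f(x)-\|x\|_p^p/p$ has maximum $(f^\star)^{p^*}/p^*$ over $x\succeq0$.

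For $a\in\RR_+^2$ let $g(a)=\|a\|_q-\|a\|_p^p/p$. Since $p<q$, we have $g\le1/p^*$, with equality only at $(1,0)$ and $(0,1)$. Let $d(a)$ be the $1$-norm distance to the nearer of these points, and fix $\tau>0$. On $\{d\ge\tau\}$ the function $(1/p^*-g)/d$ is continuous and positive, and it tends to infinity with $\|a\|$. We can therefore choose a rational $\delta\in(0,1)$, depending only on $p,q,\tau$, with $g+3\delta d\le1/p^*+3\delta\tau$ everywhere.

Given $x\succeq0$, obtain $\hat x$ by moving each pair $(x_v,x_{\bar v})$ to the nearer point. The contribution of the edges of weight $\delta$ changes by at most $3\delta\sum_vd(x_v,x_{\bar v})$. Hence $J(x)\le J(\hat x)+3\delta\tau k$. Vectors of the form $\hat x$ correspond to cuts, and a cut of size $s$ gives
\[
J(\hat x)=k/p^*+\delta\big(2^{1/q}m+(2-2^{1/q})s\big).
\]
So $\max J$, which is $O(k)$, determines the maximum cut within $3\tau k/(2-2^{1/q})$. Choosing first $\tau$ and then $\eta$ small enough proves the claim.
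\end{proof}

\section{Conclusion}\label{sec:conc}
We have determined how well the core-periphery objective of \cite{TH} can be optimized for every $p,q\in(1,\infty)$. Assuming $\mathrm P\neq\mathrm{NP}$,
\begin{itemize}
\item arbitrary accuracy is available in polynomial time exactly when $p\ge q$, for graphs as well as hypergraphs,
\item for $p<q$ the threshold on hypergraphs is $c(p,q)$, which always exceeds $0.69$,
\item every fixed ratio below the threshold is attained in nearly linear time.
\end{itemize}
Our results are theoretical, and we have not tested the lifted iteration on data. A closed form for $c(p,q)$, and the exact threshold for graphs, are left open.

\appendix
\section{Proof of the main result}\label{app}

\subsection{Proof of part (i)}
Let $x^\star$ be any maximizer. Raising a zero coordinate $x_i^\star$ to a small $t>0$ increases the $p$-norm by $O(t^p)$. It increases $f$ by at least a positive multiple of $t^q$, and by at least $\xi(e)t$ if $i\in e$ and $x^\star|_e=0$. Hence $x^\star|_e\ne0$ for all $e$, and $x^\star\succ0$ if $p>q$. The Lagrange condition and Euler's identity give $F_i(x^\star)=f^\star(x_i^\star)^{p-1}$ on the support of $x^\star$. Thus
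\[
\pi_{ie}=B_{ie}\,\xi(e)(x_i^\star)^q\|x^\star|_e\|_q^{1-q}/f^\star
\]
is a probability distribution with marginals $\mu_i=(x_i^\star)^p$ and $\beta_e=\xi(e)\|x^\star|_e\|_q/f^\star$.

Let $x\succ0$ have unit $p$-norm, let $x^+$ be the next iterate, and put $\lambda=\|F(x)\|_{p^*}$. Since $f$ is convex and one-homogeneous, H\"older's inequality gives
\begin{equation}\label{eq:mono}
f(x)=\langle F(x),x\rangle\le\lambda=\langle F(x),x^+\rangle\le f(x^+).
\end{equation}
Define $D(x)=\sum_{i:\mu_i>0}\mu_i\ln(x_i^\star/x_i)$. Then $pD(x)$ is the relative entropy of $\mu$ with respect to $x^p$, so $D(x)\ge0$. With $r_e=\|x|_e\|_q/\|x^\star|_e\|_q$, whenever $\mu_i>0$ we have
\begin{equation}\label{eq:ratio}
\frac\lambda{f^\star}\Big(\frac{x_i^+}{x_i^\star}\Big)^{p-1}=\frac{F_i(x)}{F_i(x^\star)}=\Big(\frac{x_i}{x_i^\star}\Big)^{q-1}\sum_e\frac{\pi_{ie}}{\mu_i}\,r_e^{1-q}.
\end{equation}
Take logarithms, apply Jensen's inequality to the last sum, and average with weights $\mu_i$. Using also $\sum_e\beta_e\ln r_e\le\ln\sum_e\beta_er_e=\ln(f(x)/f^\star)$, we obtain
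\[
(p-1)D(x^+)+\ln\frac{f^\star}\lambda+(q-1)\ln\frac{f^\star}{f(x)}\le(q-1)D(x).
\]
Write $D_k=D(x^{(k)})$ and $\delta_k=\ln(f^\star/f(x^{(k)}))$. By \eqref{eq:mono}, $\delta_k$ is nonincreasing and
\begin{equation}\label{eq:rec}
D_k+\frac q{p-1}\,\delta_k\le\rho D_{k-1}.
\end{equation}
Multiplying by $\rho^{-k}$ and telescoping gives $\frac q{p-1}\delta_k\sum_{j=1}^k\rho^{-j}\le D_0\le\ln(1/\min_ix_i^{(0)})$, which is \eqref{eq:rate}.

In particular, a subsequence of the iterates converges to a maximizer. With this maximizer as $x^\star$, the sequence $D_k$ is nonincreasing and tends to zero along the subsequence. So $D_k\to0$, and $x^{(k)}\to x^\star$ by Pinsker's inequality. If $p>q$, then \eqref{eq:rec} gives $D_k\to0$ for every choice of $x^\star$, which proves uniqueness.

For the rate when $p>q$, use coordinates $h=\ln(x/x^\star)$ and the norm $\|h\|_\mu^2=\sum_i\mu_ih_i^2$. Let $P_{ij}=\sum_e\pi_{ie}\pi_{je}/(\mu_i\beta_e)$. This stochastic matrix is self-adjoint for the associated inner product, and by Cauchy--Schwarz
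\[
0\le\langle h,Ph\rangle_\mu=\sum_e\beta_e^{-1}\Big(\sum_i\pi_{ie}h_i\Big)^2\le\|h\|_\mu^2 .
\]
By \eqref{eq:ratio}, the derivative of $\ln F$ at $h=0$ is $(q-1)(I-P)$. That of $\ln\lambda$ is then $(q-1)\mu^\top(I-P)=0$. So the iteration is a smooth map of $h$ with derivative $\rho(I-P)$ at its fixed point, and
$\|h^{(k+1)}\|_\mu\le\rho\|h^{(k)}\|_\mu\big(1+O(\|h^{(k)}\|_\mu)\big)$.
Since $h^{(k)}\to0$ and $\rho<1$, the norms are summable. The product of the last factors is therefore finite, and $\|h^{(k)}\|_\mu=O(\rho^k)$. \qed

\subsection{Proof of part (ii)}
Let $\Phi^\star=\max_{\mathcal Z}\Phi$. We bound $\Phi^\star$ from below, show that the iteration nearly reaches it, and show that rounding loses nothing. Note that $f$ is a monotone norm with $f(x)\le f^\star\|x\|_p$.

\begin{lemma}\label{lem:quad}
For $x\succeq0$ we have $(1-\eps)\big(f(x)-\eps f^\star-\tfrac\eps pf^\star\|x\|_p^p\big)\le\tilde f(x)\le f(x)$.
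\end{lemma}
\begin{proof}
As $\chi(r/s)$ is nonincreasing in $s$, for $b\in A$ we have
\[
(1-\eps)\int_b^{b/(1-\eps)}\chi(r/s)\,ds\le\eps b\,\chi(r/b)\le\int_{(1-\eps)b}^b\chi(r/s)\,ds .
\]
The intervals on the right do not overlap, and those on the left cover $[a_{\min},a_{\max}]$. Since $\chi(u)\le\min\{1,u^p\}$, the integral outside $[a_{\min},a_{\max}]$ is at most $a_{\min}+r^pa_{\max}^{1-p}/(p-1)=a_{\min}+\eps r^p/p$. By \eqref{eq:frechet} and $\gamma\ge1$,
\[
(1-\eps)(r-a_{\min}-\eps r^p/p)\le\sum_b\omega_b\chi(r/b)\le r .
\]
Take $r=\|x|_e\|_q$ and sum with weights $\xi(e)$. Evaluating $f$ at the constant vector shows $\sum_e\xi(e)\le n^{1/p}f^\star$, so $a_{\min}\sum_e\xi(e)\le\eps f^\star$. Evaluating $f$ at a coordinate vector shows $\sum_{e\ni i}\xi(e)\le f^\star$, so $\sum_e\xi(e)\|x|_e\|_q^p\le\sum_e\xi(e)\sum_{i\in e}x_i^p\le f^\star\|x\|_p^p$.
\end{proof}

\begin{lemma}\label{lem:value}
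$\Phi^\star\ge(c(p,q)-5\eps)f^\star$.
\end{lemma}
\begin{proof}
Take a family $(t_l,y_l)$ with $\sum_ly_lt_l^p=1$, and let $c'\le1$ be its ratio in \eqref{eq:c}. Let $x^\star$ solve \eqref{eq:opt} and put $a_{il}=x_i^\star t_l$, so that $\sum_{i,l}y_la_{il}^p=1$. Let $N_{il}$ be independent Poisson variables with means $y_l$, and set $U_i=(\sum_lN_{il}a_{il}^q)^{1/q}$. Then $\EE U=c'x^\star$, and convexity gives $\EE f(U)\ge c'f^\star$.

Define $U^-$, $U^0$ and $U^+$ like $U$, keeping only the terms with $a_{il}$ below, inside and above $[a_{\min},a_{\max}]$, respectively. Then $U\preceq U^-+U^0+U^+$, and
\begin{align*}
\EE\|U^-\|_p&\le n^{1/p-1/q}\big(\EE\|U^-\|_q^q\big)^{1/q}\le n^{1/p-1/q}a_{\min}^{1-p/q}=\eps,\\
\EE\|U^+\|_p&\le\EE\|U^+\|_1\le\sum_{a_{il}>a_{\max}}y_la_{il}\le a_{\max}^{1-p}=\eps/p^* .
\end{align*}
Hence $\EE f(U^0)\ge(c'-\eps-\eps/p^*)f^\star$. Round each size in $U^0$ down to a point of $A$, obtaining a vector $X\succeq(1-\eps)U^0$. Sums of independent Poisson variables are Poisson, so $X$ has the form \eqref{eq:X} for some $Z\succeq0$ whose entries sum to at most $1$. In particular $\EE\|X\|_p^p\le1$, and $\Phi(Z)\le\Phi^\star$ by monotonicity. Lemma~\ref{lem:quad} gives
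\[
\Phi^\star/f^\star\ge(1-\eps)\big\{(1-\eps)(c'-\eps-\eps/p^*)-\eps-\eps/p\big\}\ge c'-5\eps .
\]
Now take the supremum over all families.
\end{proof}

The lifted iteration is a multiplicative update of the Prod type \cite{CMS}. The difficulty is that the gradient may have very large entries. We truncate them in the analysis, an idea familiar from positive linear programming \cite{AO}, and compensate by comparing with a perturbed maximizer.

\begin{lemma}\label{lem:iter}
One of $Z^{(0)},\dots,Z^{(T)}$ satisfies $\Phi(Z)\ge(1-\eps)^3\Phi^\star$.
\end{lemma}
\begin{proof}
View $Z$ as a probability vector $z$, and write $\Phi(z)=\sum_jw_j\phi((Mz)_j)$ with $w,M\succeq0$ and $\phi(t)=1-e^{-t}$. Let $z^\star$ be a maximizer, let $t=Mz^\star$, and define
\[
v_k=\frac1{\Phi^\star}\sum_{j:t_j>0}w_jM_{jk}z_k^\star\,\frac{\phi(t_j)}{t_j},\qquad u=(1-\eps)z^\star+\eps v .
\]
Both are probability vectors. Suppose $z'$ is obtained from $z^\star$ by setting the entries in a set $S$ to zero. Since $\phi(t')\ge t'\phi(t_j)/t_j$ for $0\le t'\le t_j$,
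\begin{equation}\label{eq:delete}
\Phi(z')\ge(1-v(S))\,\Phi^\star,\qquad v(S)=\textstyle\sum_{k\in S}v_k .
\end{equation}

Put $R=(1-\eps)^{-3}\le2$, and consider an iterate $z$ with $\Phi^\star\ge R\,\Phi(z)$. Let $g=\nabla\Phi(z)/\Phi(z)\succeq0$ and $\theta=\langle z,g\rangle$. Concavity and $\Phi(0)=0$ give $\theta\le1$. The update is $z_k^+=z_k(1+\eps^2g_k)/(1+\eps^2\theta)$. Choose $S=\{k:g_k>2/\eps\}$ and let $\hat g_k=\min\{g_k,2/\eps\}$. By concavity and \eqref{eq:delete},
\[
\langle z',g\rangle\ge\theta-1+\Phi(z')/\Phi(z)\ge\theta-1+R(1-v(S)).
\]
Therefore
\[
\langle u,\hat g\rangle\ge(1-\eps)\langle z',g\rangle+2v(S)\ge(1-\eps)(\theta-1+R).
\]
From $\ln(1+s)\ge s-s^2/2$ for $s\ge0$ we get $\ln(1+\eps^2g_k)\ge\ln(1+\eps^2\hat g_k)\ge(1-\eps)\eps^2\hat g_k$. Consequently,
\begin{equation}\label{eq:progress}
\sum_ku_k\ln\frac{z_k^+}{z_k}\ge\eps^2\big\{(1-\eps)^2(\theta-1+R)-\theta\big\}\ge\eps^2\big\{(1-\eps)^2R-1\big\}>\eps^3,
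\end{equation}
where the second step uses $\theta\le1$. If the lemma were false, we could sum \eqref{eq:progress} over all $T$ steps. This would give $T\eps^3<\sum_ku_k\ln(z_k^{(T)}/z_k^{(0)})\le\ln(1/\min_kz_k^{(0)})$, contrary to the choice of $T$.
\end{proof}

\begin{lemma}\label{lem:round}
Rounding $Z\in\mathcal Z$ takes $O(|H|L^2)$ operations and gives a feasible $x$ with $f(x)\ge\Phi(Z)$.
\end{lemma}
\begin{proof}
Initially $\EE\Psi=0$. At any stage, the conditional expectation of $\tilde f(X)$ is $\sum_{e,b}\xi(e)\omega_b(1-e^{-W_{eb}})$. Here $W_{eb}$ is the sum, over $i\in e$ and $a\in A$, of $N_{ia}(a/b)^q$ if $N_{ia}$ has been fixed, and of $Z_{ia}K_{ab}$ otherwise. The conditional expectation of $C$ is affine in the fixed values. Thus the conditional expectation of $\Psi$ is a concave function $h$ of the integer assigned to the next variable $N_{ia}$. With $y=\EE N_{ia}$, Jensen's inequality for the piecewise linear interpolant of $h$ gives
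\[
\EE h(N_{ia})\le\max\{h(\lfloor y\rfloor),h(\lceil y\rceil)\}.
\]
So the conditional expectation never decreases, and $\Psi\ge0$ at the end. By Young's inequality,
\[
f(X)\ge\tilde f(X)\ge\Phi(Z)(C/p+1/p^*)\ge\Phi(Z)\,C^{1/p}\ge\Phi(Z)\|X\|_p .
\]
The third expression is positive, so $X\ne0$. Fixing $N_{ia}$ involves only the entries $W_{eb}$ with $e\ni i$, which gives the operation count.
\end{proof}

Lemma~\ref{lem:round} implies $\Phi^\star\le f^\star$. The last three lemmas now give
\[
f(x)\ge(1-\eps)^3\Phi^\star\ge\Phi^\star-3\eps f^\star\ge(c(p,q)-8\eps)f^\star .
\]
Each step costs $O(|H|L+nL^2)$ operations, and the uniform start has $T=\lceil\eps^{-3}\ln(nL)\rceil$. Since $n\le|H|$, part (ii) follows. \qed

\subsection{Proof of part (iii)}
An instance of $h$-ary label cover has $k$ variables, a label set $\Sigma$, and a list of constraints. A constraint $Q$ consists of $h$ distinct variables $u_1,\dots,u_h$ and maps $\pi_{Q,j}:\Sigma\to\{1,\dots,R\}$ for $j=1,\dots,h$. All variables occur in equally many constraints. A labelling $\ell$ satisfies $Q$ \emph{strongly} if the $h$ values $\pi_{Q,j}(\ell(u_j))$ all agree, and \emph{weakly} if some two agree. We use the following result, which goes back to Feige \cite{Fei}, in the form given in \cite[Prop.~3.2]{BFF}.

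\begin{theorem}[\cite{Fei,BFF}]\label{thm:lc}
For all $h\ge2$ and $\sigma>0$ there is a constant $R$ for which it is NP-hard to distinguish the following cases. Yes: some labelling strongly satisfies every constraint. No: no labelling weakly satisfies more than a fraction $\sigma$ of the constraints.
\end{theorem}

We apply Feige's partition construction. The nodes are the pairs of a variable and a label. Choose a constraint $Q$ and a map $\varphi:\{1,\dots,R\}\to\{1,\dots,h\}$ independently and uniformly at random, and form
\[
\mathbf e=\{(u_j,l):1\le j\le h,\ l\in\Sigma,\ \varphi(\pi_{Q,j}(l))=j\}.
\]
The hyperedges are the nonempty values of $\mathbf e$, weighted by their probabilities, so $f(x)=\EE\|x|_{\mathbf e}\|_q$. As $h$ and $R$ are constants, this hypergraph is built deterministically in polynomial time. Each node lies in $\mathbf e$ with probability $(h/k)(1/h)=1/k$. In the Yes case, the $k$ nodes $(u,\ell(u))$ meet every value of $\mathbf e$. Giving them equal scores shows
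\begin{equation}\label{eq:yes}
f^\star\ge k^{-1/p}.
\end{equation}
For the No case we need a multiplicative form of a coverage estimate of Feige, Lov\'asz and Tetali \cite{FLT}. We include its proof.

\begin{lemma}\label{lem:cover}
Given $\delta\in(0,1)$, one can choose $h$ and $\sigma$ so that, in the No case, every node set $S$ satisfies $\PP(S\cap\mathbf e\ne\emptyset)\le(1+\delta)(1-e^{-|S|/k})$.
\end{lemma}
\begin{proof}
Put $\eta=\delta(1-e^{-\delta})/3$. Choose $h$ with $(1-1/h)^{ht}\ge e^{-t}-\eta$ for all $0\le t\le1/\eta$, and put $\Lambda=h/\eta^2$ and $\sigma=\eta/\Lambda^2$. Now let $t=|S|/k$. If $t\le\delta$, a union bound shows that the probability is at most $t\le(1+t)(1-e^{-t})$, as required. If $t>\delta$, it suffices to bound it by $1-e^{-t}+3\eta$. This is trivial for $t>1/\eta$, so assume $t\le1/\eta$.

Let $S_u=\{l:(u,l)\in S\}$ and $s_Q=\sum_j|S_{u_j}|$. Then $\EE s_Q=ht$, so $\PP(s_Q>\Lambda)\le\eta$. Call $Q$ consistent if two of the sets $\pi_{Q,j}(S_{u_j})$ intersect. Label each variable $u$ independently and uniformly from $S_u$, or arbitrarily if $S_u$ is empty. A consistent $Q$ with $s_Q\le\Lambda$ is then weakly satisfied with probability at least $\Lambda^{-2}$. Such constraints therefore form a fraction at most $\sigma\Lambda^2=\eta$. In total, at most a fraction $2\eta$ of the constraints are consistent.

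If $Q$ is not consistent, the event $S\cap\mathbf e=\emptyset$ forbids one value of $\varphi$ at each of at most $s_Q$ distinct arguments. Its conditional probability is at least $(1-1/h)^{s_Q}$. By Jensen's inequality,
\[
\PP(S\cap\mathbf e\ne\emptyset)\le2\eta+1-\EE(1-1/h)^{s_Q}\le2\eta+1-(1-1/h)^{ht}\le1-e^{-t}+3\eta .\qedhere
\]
\end{proof}

Let $x$ be feasible in a No instance. For $s>0$, form a random set $S$ by including each node $i$ with probability $\chi(x_i/s)$, independently of the other nodes and of $\mathbf e$. This set meets a fixed hyperedge $e$ with probability $1-\prod_{i\in e}e^{-(x_i/s)^q}=\chi(\|x|_e\|_q/s)$. Also, $\EE|S|/k$ equals the function $\psi(s)$ of \eqref{eq:G} for the measure $\nu=k^{-1}\sum_{i:x_i>0}\delta_{x_i}$. Lemma~\ref{lem:cover} and Jensen's inequality give
\[
\EE\,\chi(\|x|_{\mathbf e}\|_q/s)\le(1+\delta)\big(1-e^{-\psi(s)}\big).
\]
Integrate over $s$ and use \eqref{eq:frechet}. Since $\nu$ has $p$th moment $1/k$,
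\[
f(x)\le(1+\delta)\,G(\nu)\le(1+\delta)\,c(p,q)\,k^{-1/p}.
\]
Take $\delta<\eps/2$. Comparison with \eqref{eq:yes} shows that an approximation with ratio $c(p,q)+\eps$ distinguishes the two cases of Theorem~\ref{thm:lc}. \qed

\subsection{Finite precision}\label{app:bits}
Corollary~\ref{cor} needs both algorithms to have polynomial bit complexity for rational weights and fixed rational $p,q,\eps$. For $p\ge q$, we take $O(\log n)$ steps of \eqref{eq:nsm}. In the coordinates $\ln x$ this map is Lipschitz for the maximum norm, with a constant depending only on $p$ and $q$. Inverse-polynomial relative accuracy in each step is therefore enough.

For $p<q$, scale the weights so that $\max_e\xi(e)=1$ and use the uniform start. The grid points, the $K_{ab}$ and the $\omega_b$ lie between $(2n)^{-O(1)}$ and $(2n)^{O(1)}$. Each step shrinks an entry of $Z$ by at most a constant factor, and $T=O(\log 2n)$. So all entries of $Z$, and $\Phi(Z)$, stay above $(2n)^{-O(1)}$. Suppose each update is computed in $\mathcal Z$ with error at most $\eps^3/2$ in the logarithm of each entry. By \eqref{eq:progress}, Lemma~\ref{lem:iter} then holds with $2T$ steps. If each rounding decision loses at most $\eps\Phi(Z)/(p^*nL)$, then finally $\Psi\ge-\eps\Phi(Z)/p^*$, and the proof of Lemma~\ref{lem:round} gives $f(x)\ge(1-\eps)\Phi(Z)$. Selecting the best iterate and writing down $x$ need only relative accuracy $\eps$. Inverse-polynomial absolute accuracy meets all these tolerances, and the ratio changes by $O(\eps)$.

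\end{document}
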